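\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Cr}{\mathscr C_{\rm rand}}
\newcommand{\Og}{\mathscr O^{1^{\rm st}}}
\newcommand{\Ov}{\mathscr O^{0^{\rm th}+1^{\rm st}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the complexity of finding stationary points without function values\\ in dimensions three to six}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a randomized algorithm which sees only gradients needs $\Omega(\eps^{-1.36})$, $\Omega(\eps^{-1.63})$, $\Omega(\eps^{-1.898})$ and $\Omega(\eps^{-2})$ queries to find an $\eps$-stationary point of a smooth function in dimension $3$, $4$, $5$ and $6$, respectively. The first three bounds exceed the cost of known algorithms which also see function values. Consequently, in a fixed dimension $d\ge3$, function values save a polynomial factor for randomized algorithms if and only if $d\le5$. The last bound shows that, from dimension six on, gradient descent is optimal up to a constant factor among randomized gradient-only algorithms.
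\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ have a $1$-Lipschitz gradient and satisfy $f(0)-\inf f\le1$. Gradient descent (GD) finds an \emph{$\eps$-stationary point}, one where $\|\nabla f\|<\eps$, after $O(\eps^{-2})$ gradient evaluations \citep{nes}. It never looks at a value of $f$. We ask how much an algorithm loses by not looking.

On the line, \citet{cbs} gave the answer. With gradients alone, the complexity is $\Theta(\eps^{-2})$ for deterministic algorithms and $\Theta(\eps^{-1})$ for randomized ones, while function values bring both down to $\Theta(\log(1/\eps))$. Their deterministic gradient-only bound is tight in every dimension. Their randomized bound is not, and much less is known about that case.

For $d\ge3$, the best known lower bounds against randomized gradient-only algorithms are those proved for the stronger oracle which also returns values. \citet{zls} obtained $\Omega(\eps^{-2})$ for $d\ge7$. \citet{opw} obtained $\widetilde\Omega(\eps^{-2})$ for $d=6$, together with upper and lower bounds for $d=3,4,5$. Bounds of this kind cannot distinguish the two oracles.

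\begin{table}[h!]
\centering
\begin{tabular}{cccc}
& \multicolumn{2}{c}{\textbf{Lower bound, $1^{\rm st}$-order oracle}} & \textbf{Upper bound,}\\
$d$ & \textbf{Previous} & \textbf{This work} & \textbf{$0^{\rm th}+1^{\rm st}$-order oracle}\\
\midrule
$3$ & $(\sqrt{13}-1)/2\approx1.303$ & $1.36$ (Theorem~\ref{thm:346}) & $(\sqrt{13}-1)/2$\\
$4$ & $(\sqrt{17}-1)/2\approx1.562$ & $1.63$ (Theorem~\ref{thm:346}) & $1.60448$\\
$5$ & $(\sqrt{21}-1)/2\approx1.791$ & $1.898$ (Theorem~\ref{thm:5}) & $1.89292$\\
$6$ & $2$, up to logarithms & $2$ (Theorem~\ref{thm:346}) & $2$ (GD)
\end{tabular}
\caption{Exponents of $1/\eps$ for randomized algorithms. The previous lower bounds, and the upper bounds for $d\le5$, are from \citet[Theorem 4]{opw}. Those upper bounds hide logarithmic factors.}\label{tab:results}
\end{table}

\paragraph{Our contributions.}
We prove the lower bounds of Table~\ref{tab:results}. They have the following consequences.
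\begin{itemize}
\item \textbf{Separation between the oracles.} The separation found by \citet{cbs} for randomized algorithms on the line also holds in dimensions three, four and five. By the lower bound of \citet{opw}, no polynomial separation is possible in any higher dimension (Corollary~\ref{cor:sep}).
\item \textbf{Optimality of GD in dimension six.} For gradient-only algorithms, we remove the logarithmic loss at $d=6$. This decides one of the four dimensions left open by \citet[Section 6]{zls}.
\item \textbf{Three dimensions are harder than two.} In the plane, $\widetilde O(\eps^{-4/3})$ gradient queries suffice \citep{zss}. Our bound for $d=3$ exceeds this rate, which the previous bound did not.
\end{itemize}
We do not claim that the exponents for $d=3,4,5$ are optimal, and we prove nothing about $d=2$.

The main idea is to lower a linear function by a \emph{constant} on a large hidden region. A value query detects the region anywhere in its volume, whereas a gradient query detects only its thin boundary. Nesting such regions gives the bounds for $d=3,4,6$. Dimension five requires two more devices: a shear which folds each region into a shape with less boundary, and Gaussian noise which conceals part of that boundary.

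\paragraph{Related works.}
Low-dimensional lower bounds based on a hidden descending path go back to \citet{vav}; see also \citet{bm} and \citet{hz}. Placing a smaller instance on a lowered platform, and hiding where the path leaves it, is the architecture of \citet{zls} and \citet{opw}. From the latter we also take the word ``room'', the idea of spacing rooms farther apart than their contents require, and the idea of a background which increases along a folded route. Resampling a path after a random breakpoint is the method of \citet{aar}, also used by \citet{opw}. The one-dimensional construction of \citet{cbs} already uses the fact that an additive offset is invisible to gradients.

\paragraph{Conventions and notation.}
We put $n=d-1$ and write points as $p=(z,x)\in\R\times\R^n$. The first basis vector is $e_z$. The Euclidean norm is $\|\cdot\|$; the sup norm $|\cdot|$ is used for distances unless stated otherwise. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ means equality up to such constants. Fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. A quantity \emph{ramps} between two values over an interval if it is interpolated by the corresponding rescaling of $\chi$.

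\section{Results}

This section describes the constructions and states what they give. The proofs are in the appendix.

The oracle $\Og$ returns $\nabla f(p)$, and $\Ov$ returns $(f(p),\nabla f(p))$. Let $\Cr(\eps;d,\mathscr O)$ be the least number of queries to $\mathscr O$ with which a randomized algorithm outputs an $\eps$-stationary point with probability at least $1/2$, for every $f$ as in the introduction. It is convenient to fix the accuracy at a small absolute constant $\delta$ and let the objective gap grow.

\begin{lemma}\label{lem:scale}
Suppose that $q$ queries are necessary to find a $\delta$-stationary point of a function with $C$-Lipschitz gradient and $f(0)-\inf f\le CT$. Then $\Cr(\eps;d,\mathscr O)\ge q$ for all $\eps\le\delta/(C\sqrt T)$.
\end{lemma}
\begin{proof}
Apply an algorithm for the normalized problem to $p\mapsto f(\sqrt T\,p)/(CT)$.
\end{proof}

\subsection{Tubes, modules and rooms}\label{sec:rooms}

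Let $\varphi(t)=(1-t^2)_+^2$. For $H>0$ and radii $r\in[0,\infty)^n$, put
\[
\psi_{H,r}(x)=\prod_{k=1}^n\varphi\Bigl(\frac{(|x_k|-r_k)_+}{H}\Bigr),\qquad \Phi_H=\psi_{H,0}.
\]
The box $\{|x_k|\le r_k\text{ for all }k\}$, on which $\psi_{H,r}=1$, is the \emph{floor}. A \emph{tube at scale $T$} is a function of the form
\[
z-A(z)\,\Phi_H\bigl(x-\mathsf c(z)\bigr)+\text{constant},\qquad H=\sqrt T,
\]
whose \emph{depth} satisfies $A'=2$ and $T/4\le A\le8T$, and whose \emph{centre} satisfies $|\mathsf c'|\le C$ and $|\mathsf c''|\le C/H$. Along its centre a tube has slope $-1$ in $z$. Away from its centre it has slope $+1$.

A \emph{module at scale $T$} is a random function $g$ on $[0,\ell]\times\R^n$, together with a \emph{box} $\{|x_k|\le b_k\text{ for all }k\}$, such that the following hold.
\begin{enumerate}
\item[(M1)] $\nabla g$ is $C$-Lipschitz, $\|\nabla g\|\ge\delta$, and $|g-z|\le6T$.
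\item[(M2)] Near $z=0$, $g=z-(T+2z)\Phi_H(x)$. Near $z=\ell$, $g=z+G-A(z)\Phi_H(x-e)$, where $A'=2$, $T/2\le A\le4T$ and $0\le G\le T$. We call $e$ the \emph{endpoint}.
\item[(M3)] Outside the box, $g-z$ depends only on $z$. It is either zero, or ramps from $0$ to $G$ over one interval of length $H$.
\end{enumerate}
Of the data just listed, only $e$ is random. A \emph{visible set} is a subset of the box off which, within the box, $\nabla g=e_z$.

We now enclose a module $g$, the \emph{child}, in a \emph{room} at a much larger scale $T$. Quantities belonging to the child carry the subscript $*$. For now its half-widths all equal $b_*$, and we choose $W$ with $H\le b_*\le W\ll T_*$. Extend $g$ beyond both ends by tubes at scale $T_*$, and let $v(z)$ be its value on their centres. The room is
\begin{equation}\label{eq:room}
f=z-\psi Q,\qquad Q=a+z-\theta g-(1-\theta)v,
\end{equation}
where $a\asymp T$ is a constant. Initially $\theta=0$ and $\psi=\psi_{H,r}$ with $r=0$. As $z$ increases, the following steps take place one after the other.
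\begin{enumerate}
\item Over length $H$, $\theta$ ramps to $1$.
\item Over length $b_*$, the radii ramp to $2b_*$.
\item The child runs its course, over length $\ell_*$.
\item Over length $W$, the radii ramp to $4W$.
\item Over length $W$, the centre of the child's tube ramps from $e$ to the \emph{exit} $o=e+\xi$. Here $\xi$ is uniform on $[-W,W]^n$ and independent of everything else.
\item Over length $H$, $\psi$ ramps from $\psi_{H,r}(x)$ to $\Phi_H(x-o)$.
\item Over length $H$, $\theta$ ramps back to $0$.
\end{enumerate}
When $\theta=0$, \eqref{eq:room} is a tube at scale $T$ of depth $a+z-v(z)$. So a room can be spliced into a straight tube by a suitable choice of $a$. On the floor in steps 2--5 we have $f=g-a$, and a gradient query there carries no trace of $a$.

\begin{lemma}\label{lem:room}
If $T_*$ and $T/T_*$ are large, then tubes and rooms have $C$-Lipschitz gradients of norm at least $\delta$. The constants are the same as in (M1).
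\end{lemma}

\subsection{Lower bounds in dimensions three, four and six}\label{sec:chain}

A \emph{chain} consists of $K$ rooms with independent children, joined by tubes. Given a step size $S\ge CW$, put $Y=SK^{1/n}$. Let $x_0=0,x_1,\dots,x_K$ be a random walk in $\R^n$ with steps uniform on $[-S,S]^n$, reflected at the boundary of $[-Y,Y]^n$. Let $u_1,\dots,u_K$ be independent and uniform on $[0,S]$, and put $o_0=0$.

Stage $j$ of the chain has length $\ell_*+4S$. The centre of the tube first ramps from $o_{j-1}$ to $x_j$ over length $S$, and then stays fixed for length $u_j$. Next comes a room centred at $x_j$, with exit $o_j$. The centre stays at $o_j$ for the rest of the stage. The scale $T$ is the total length of the chain, and the initial depth is $T$.

We iterate this construction, using the exponents of Table~\ref{tab:par}. Fix a large $\tau_0$ and put $\tau_i=\tau_{i-1}^{1/\gamma}$. A module of level $0$, called a \emph{leaf}, is a straight tube at scale $\tau_0$, with length $\tau_0^{\bar\ell}$ and half-width $\tau_0^{\bar b}$. A module of level $i$ is a chain of modules of level $i-1$ with
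\[
K=\lceil\tau_i^{\kappa}\rceil,\qquad S=\tau_i^{s},\qquad W=\tau_i^{\omega}.
\]
For $d=5$, the chain is also folded as in Section~\ref{sec:fold}.

\begin{table}[h!]
\centering
\begin{tabular}{ccccccccc}
$d$&$\alpha$&$\gamma$&$\kappa=\alpha(1-\gamma)$&$s$&$y=s+\kappa/n$&$\omega$&$\bar\ell$&$\bar b$\\
\midrule
3&0.68&0.8&0.136&0.864&0.932&0.773&1&$y$\\
4&0.815&0.774&0.18419&0.81581&$0.877206\ldots$&0.7105&1&$y$\\
5&0.939&0.78&0.20658&0.79342&0.845065&0.6835&$(1+4y)/5$&$(1+4y)/5$\\
6&1&0.77&0.23&0.765&0.811&0.656&1&$y$
\end{tabular}
\caption{Parameters of the recursion. For $d\le5$, $s+\kappa=1$ and $s>\gamma$.}\label{tab:par}
\end{table}

\begin{lemma}\label{lem:module}
For $d\in\{3,4,5,6\}$ and $\tau_0$ large enough, the construction of level $i$ is a module at scale $T\asymp\tau_i$. It has length $\asymp\tau_i^{\bar\ell}$, half-width $\asymp\tau_i^{\bar b}$, and $N\asymp(\tau_i/\tau_0)^\alpha$ leaves. The constants do not depend on $i$ or $\tau_0$.
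\end{lemma}

We extend a module to all of $\R^d$ so that its $\delta$-stationary points lie just beyond its endpoint. To skip ahead, an algorithm must hit a tube or the wall of a room that it has not yet reached. The parameters make this so unlikely that $\Omega(N)$ queries are needed.

\begin{theorem}\label{thm:346}
As $\eps\to0$,
\[
\Cr(\eps;3,\Og)=\Omega(\eps^{-1.36}),\qquad \Cr(\eps;4,\Og)=\Omega(\eps^{-1.63}),
\]
and $\Cr(\eps;d,\Og)=\Theta(\eps^{-2})$ for every $d\ge6$.
\end{theorem}

The proof is in Appendix~\ref{app:346}.

\subsection{Folding a chain}\label{sec:fold}

Let $d=5$. A chain is much longer than it is wide, so the room around it has a large boundary. We now fold it into a cube.

Take $P=\lceil\tau_i^{\bar b-y}\rceil^4$ cubes of side $8Y$ in $\R^4$, called \emph{columns}, arranged in a cubical array. Number them $0,\dots,P-1$ so that consecutive columns share a face and column $0$ is centred at the origin. Round $K$ up to a multiple of $P$, and put
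\[
R=4(K/P)(\ell_*+4S),\qquad T=(P+5)R.
\]
We first build an unfolded function $F(\zeta,x)$ for $-3R\le\zeta\le(P+2)R$, starting from a straight tube of depth $T$. On the first quarter of $[mR,(m+1)R]$, $0\le m<P$, run $K/P$ stages, with the walk confined to within $Y$ of the centre of column $m$.

If $m<P-1$, the other three quarters are the legs of a \emph{crossing}. Choose a uniform point of the face between columns $m$ and $m+1$, within $Y$ of the centre of that face. The centre of the tube ramps to a position $10H$ before this point, then to a position $10H$ beyond it, and then to $x'+\xi'$. Here $x'$ is uniform within $Y$ of the centre of column $m+1$, and $\xi'$ is uniform on $[-W,W]^4$. The walk restarts from $x'$. Elsewhere the tube is straight.

Let $\pi_m$ be the indicator of column $m$, smoothed by convolution with a common kernel of width $H$. Put $\sigma=R\sum_m m\pi_m$ and $G=(P-1)R$. The folded module is
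\begin{equation}\label{eq:fold}
g(z,x)=F\Bigl(z+\chi\bigl(\tfrac{z+2R}{H}\bigr)\,\sigma(x)+\chi\bigl(\tfrac{z-2R}{H}\bigr)\,(G-\sigma(x)),\;x\Bigr),\qquad |z|\le3R,
\end{equation}
translated in $z$ and in value to the normalization (M2). The shear brings all the columns into the same range of $z$, at the cost of thin cliffs between them.

We will also use a \emph{flat} variant, in which $P=\lceil\tau_i^{y'-y}\rceil$ columns are placed in a row along the fourth coordinate, where $y'=(1+y)/2$. It has $b_1=b_2=b_3\asymp\tau_i^y$ and $b_4\asymp\ell\asymp\tau_i^{y'}$.

\subsection{Lower bound in dimension five}\label{sec:noise}

Folding alone gives the exponent $2\alpha=1.878$, which is below $1.89292$. We therefore add one last level, in which the largest walls of each room are spread out and covered by noise. The noise is placed on steep slopes known to the algorithm, where it cannot create stationary points.

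The children are flat modules of level $i$. Put $D=\tau_i$ and
\[
w=b_1\asymp D^y,\qquad w'=b_4\asymp D^{y'},\qquad K=\lceil D^{0.2}\rceil,\qquad S=D.
\]
Each stage has length $C_1S$, for a large constant $C_1$, so $T=C_1KS\asymp D^{1.2}$. Let $\Lambda=(100w\Z)^3\times100w'\Z$ and $\Xi=[-w,w]^3\times[-w',w']$.

\paragraph{Mountains.}
Let $m$ be a smooth, even, $100w$-periodic function which vanishes on $[0,10w]$, is nondecreasing on $[0,50w]$, and has slope $w$ on $[15w,35w]$. Let $\nu$ be smooth, even and $100w'$-periodic, equal to $1$ on $[0,30w']$ and to $0$ on $[40w',50w']$. Both are rescalings of fixed functions. Put
\[
M(z,x)=\chi(z/w)\,\chi\bigl(2-10\|x\|/T\bigr)\,\nu(x_4)\sum_{k\le3}m(x_k).
\]
The \emph{steep region} $\Sigma$ consists of the points with $2w\le z\le T$, $\|x\|\le T/10$, $\dist(x_4,100w'\Z)\le30w'$, and $\dist(x_k,100w\Z)\in[15w,35w]$ for some $k\le3$.

\paragraph{The chain.}
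The walk $(x_j)$ now starts at $0$, is not reflected, and has steps uniform on $\Lambda\cap[-S,S]^4$. Room $j$ is centred at $x_j$ plus an independent uniform element of $\Xi$. Its exit offset $\xi$ is also uniform on $\Xi$.

The tube reaches room $j$ by four ramps of length $S$. It moves by $50w'$ in the fourth coordinate. It then moves in the first three coordinates, and then in the fourth, to $o_{j-1}+x_j-x_{j-1}$. Finally it moves to the centre of the room, where it waits for length $u_j$ as before. Along this route $M=0$. If $C_1$ is large, the whole chain lies in $\{\|x\|\le T/20\}$.

Let $\varsigma_1$ be an even, $100w$-periodic cubic spline of fixed shape, with knots in $10^{-4}w\Z$, which is $1$ on $[0,20w]$ and decreases to $0$ on $[30w,50w]$. Put $\varsigma(x)=\varsigma_1(x_1)\varsigma_1(x_2)\varsigma_1(x_3)$. In each room, step 2 is replaced by three steps.
\begin{itemize}
\item Over length $w$, all four radii ramp to $20w$.
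\item Over length $H$, the product of the first three factors of $\psi$ ramps to $\varsigma$, restricted to the period cell of the room.
\item Over length $w'$, the fourth radius ramps to $20w'$.
\end{itemize}
Step 4 is omitted, and step 5 has length $w'$. Call the resulting chain $f$.

\paragraph{Noise.}
Let $\mu=\lceil e^{\sqrt{\log T}}\rceil$ and $\rho_j=10^{-4}w\mu^{j-J}$ for $0\le j\le J$, where $J$ is the least integer with $\rho_0^3\le T^2/w$. Let $\mathsf B$ be the tensor-product cubic B-spline supported on $[-2,2]^5$. Define
\[
\mathcal N_Z=\sum_{j<J}\ \sum_{p\in\rho_j\Z^5}Z_{j,p}\,\frac{\sqrt{\rho_0^3\rho_j}}{\mu}\,\mathsf B\Bigl(\frac{\,\cdot\,-p}{\rho_j}\Bigr),
\]
keeping only the terms supported in $\Sigma$. The $Z_{j,p}$ are independent standard Gaussians. They are part of the function, and the oracle remains exact. The hard instance is $f+M+\mathcal N_Z$.

A sharp wall around a room of width $w$ is found with about $w/H$ queries. The noise raises this cost to about $(w/H)^{4/3}$, which is the cost of the randomized line integration used by \citet{zss}.

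\begin{theorem}\label{thm:5}
As $\eps\to0$, $\Cr(\eps;5,\Og)=\Omega(\eps^{-1.898})$.
\end{theorem}

The proof is in Appendix~\ref{app:5}.

\subsection{When function values help}

We use the following result of \citet[Theorem 4]{opw}. It concerns the worst-case expected number of queries to $\Ov$ needed for success probability $2/3$. For $d=3,4,5$ this number is $\widetilde O(\eps^{-t})$, with $t=(\sqrt{13}-1)/2$, $1.60448$ and $1.89292$, respectively. For fixed $d\ge6$ it is $\widetilde\Omega(\eps^{-2})$. Theorems~\ref{thm:346} and~\ref{thm:5} do not depend on this result.

\begin{corollary}\label{cor:sep}
Fix $d\ge3$. The ratio $\Cr(\eps;d,\Og)/\Cr(\eps;d,\Ov)$ is $\Omega(\eps^{-0.057})$ for $d=3$, $\Omega(\eps^{-0.025})$ for $d=4$, and $\Omega(\eps^{-0.005})$ for $d=5$. For $d\ge6$ it is at most polylogarithmic in $1/\eps$.
\end{corollary}
\begin{proof}
The two notions of complexity agree up to constants: in one direction, stop after six times the expected cost; in the other, run twice and test the outputs. For $d\le5$, compare the exponents in Table~\ref{tab:results}. For $d\ge6$, compare GD with the cited lower bound.
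\end{proof}

\section{Conclusion}

Gradient queries are polynomially weaker than value-and-gradient queries in dimensions three to five, even for randomized algorithms, and this stops at dimension six. The reason in our examples is that a value query detects the volume of a low region while a gradient query detects its boundary. Several questions remain.
\begin{itemize}
\item \textbf{What are the exact gradient-only exponents for $d=3,4,5$?} We used folding and noise only where the separation required them, and our parameters are not fully optimized.
\item \textbf{Is GD optimal among randomized gradient-only algorithms in dimension four or five?} If so, function values would change the first dimension in which GD is optimal, a possibility raised by \citet{zls}.
\item \textbf{Can noise be used at every level?} The difficulty is that the entrance of a room would then cross the mountains of its child, which may create saddle points.
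\end{itemize}

\appendix
\section{Proofs}

\subsection{Preliminaries}

The profile $\psi=\psi_{H,r}$ is $C^{1,1}$ jointly in $(x,r)$, with first derivatives $O(1/H)$ and second derivatives $O(1/H^2)$. It satisfies $x_k\partial_k\psi\le0$ and $|\partial\psi/\partial r_k|=|\partial_k\psi|$.

\begin{lemma}\label{lem:dich}
If $H^2\|\nabla\psi(x)\|\le t$, then either $\psi(x)\le Ct/H$, or $x$ is within $Ct$ of the floor and $1-\psi(x)\le Ct^2/H^2$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the Euclidean distance from $x$ to the floor. Since $|\varphi'(u)|\ge4u\varphi(u)$, we have $4\psi\Delta\le t$. Also $1-\psi\le2\Delta^2/H^2$. If $\psi\le1/2$, then $\Delta\ge H/2$, which gives the first alternative. Otherwise $\Delta\le t/2$, which gives the second.
\end{proof}

For either of our random walks, any point $x$, and $1\le i\le K$,
\begin{equation}\label{eq:walk}
\Pr\{|x_{j+i-1}-x|\le CS\mid x_j\}\le C/i.
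\end{equation}
For the lattice walk, apply the Berry--Esseen theorem to two coordinates. For the reflected walk, a sum of $t$ uniform steps has a unimodal density bounded by $C/(S\sqrt t)$. After reflection, each coordinate therefore has density at most $C/(S\sqrt t)+C/Y$. Now use $n\ge2$ and $(S/Y)^n\asymp1/K$. The bound also holds if the walk has restarted in a new column, since it is then uniformly distributed.

The next lemma is a standard comparison of Gaussian shifts.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a standard Gaussian vector. Two oracles answer a query $p$ with $a_0(p)+L(p)Z$ and $a_1(p)+L(p)Z$, where $a_0,a_1$ and the matrices $L(p)$ are deterministic. A deterministic algorithm makes a bounded number of queries. Suppose that for every sequence of queries it can make there is a vector $h$, with $\|h\|\le\eta$, such that $a_0-a_1=Lh$ at each of these queries. Then the two transcripts are within $\eta/2$ in total variation.
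\end{lemma}
\begin{proof}
Read the answers one coordinate at a time, and apply Gram--Schmidt to the corresponding rows of $L$. If a row is in the span of the earlier rows, its answer is a function of the earlier answers. The existence of $h$ shows that this function is the same for both oracles.

Otherwise, the answer is equivalent to a new unit-variance Gaussian observation. Its two conditional means differ by $\langle h,\mathbf u\rangle$, where $\mathbf u$ is the new orthonormal vector. Along every transcript, the squares of these differences sum to at most $\eta^2$. By the chain rule, the relative entropy is at most $\eta^2/2$. Apply Pinsker's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:room}}

In steps 3--5, $f=g-a$ on the floor. There the claims follow from (M1), or from the case of a tube at scale $T_*$. Everywhere else, $g$ is a tube or is given by (M3). So $Q\asymp H^2$, $\|\nabla Q\|\le CH$ and $\|\nabla^2Q\|\le C$, with constants which do not involve (M1). Every ramp has length at least $H$, and radii and centres move with bounded speed. The Lipschitz bound follows from the product rule.

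Suppose that $\|\nabla_xf\|\le\delta$ at some point. We show that $|\partial_zf|\ge1-C\delta$ there, which suffices for small $\delta$. Write $\Phi=\Phi_H$ and $\Phi_*=\Phi_{H_*}$, centred on the relevant tube, and let $A_*$ be the depth of the child's tube.

\emph{Tubes.} We have $\partial_zf=1-2\Phi-\langle\mathsf c',\nabla_xf\rangle$. By Lemma~\ref{lem:dich}, $\Phi$ is within $C\delta$ of $0$ or $1$.

\emph{Steps 3--5, off the floor.} Here $Q$ is independent of $x$ and nonincreasing in $z$, and $|\partial_z\psi|\le C\|\nabla_x\psi\|$. Hence $\partial_zf\ge1-C\delta$.

In the remaining steps,
\[
\partial_kf=-Q\,\partial_k\psi-\psi\theta A_*\,\partial_k\Phi_*.
\]
The two terms never have opposite signs, so each is at most $\delta$ in absolute value.

\emph{Steps 1 and 7.} Here $\partial_zf=1-\Phi\,\bigl(2-(\theta A_*)'(1-\Phi_*)\bigr)$ and $|(\theta A_*)'|\le C(1+T_*/H)$. By Lemma~\ref{lem:dich} there are two cases. If $\Phi\le C\delta/H$, then $\partial_zf=1+O(\delta)$. Otherwise the point is within $C\delta$ of the centre, so $1-\Phi_*\le C\delta^2/T_*$ and $\partial_zf=-1+O(\delta)$.

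\emph{Step 2.} Here $\partial_zf=1-2\psi\Phi_*+O(\delta)$. By Lemma~\ref{lem:dich}, $\psi$ is within $C\delta$ of $0$ or $1$. In the latter case, the lemma applies to $\Phi_*$ as well.

\emph{Step 6.} The support of $\Phi(x-o)$ lies in the floor, so $\partial_z\psi\le0$, and
\[
\partial_zf=1+Q|\partial_z\psi|-2\psi\Phi_*.
\]
On the support of $\Phi_*$ we have $\psi\ge1/2$. Thus either $\Phi_*\le C\delta$ and $\partial_zf\ge1-C\delta$, or $|x-o|\le C\delta$. In the latter case, $Q|\partial_z\psi|\le CH(1-\Phi)\le C\delta$, and $\partial_zf=-1+O(\delta)$. \qed

\medskip
The argument does not require the radii to be equal, and it allows them to ramp at any time once the floor contains the child's box or tube.

\subsection{Proof of Lemma~\ref{lem:module}}

Write $\tau=\tau_i$, and define
\[
\bar V=\tfrac12+\max\{\gamma\bar\ell+(n-1)\gamma\bar b,\;n\omega\},\qquad
\bar U=\begin{cases}\kappa+\bar V,&d\ne5,\\ \frac32+3y,&d=5.\end{cases}
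\]
The parameters satisfy
\begin{gather}
\tfrac12<\gamma\bar b<\omega<\min\{\gamma,s\},\qquad \gamma\bar U<\bar V,\label{eq:geom}\\
\alpha\gamma<n(\omega-\tfrac12),\qquad \alpha\gamma+\bar V<ds,\qquad \alpha<3(y-\tfrac12)\ \text{ if }d=5.\label{eq:prob}
\end{gather}
These can be read off from Table~\ref{tab:par} and the following rounded values.
\begin{center}
\begin{tabular}{cccccccc}
$d$&$\gamma\bar b$&$\bar V$&$\bar U$&$\alpha\gamma$&$n(\omega-\frac12)$&$\alpha\gamma+\bar V$&$ds$\\
\midrule
3&0.7456&2.046&2.182&0.544&0.546&2.590&2.592\\
4&0.67896&2.63192&2.81611&0.63081&0.6315&3.26273&3.26324\\
5&0.68332&3.234&4.03520&0.73242&0.734&3.96642&3.9671\\
6&0.62447&3.78&4.01&0.77&0.78&4.55&4.59
\end{tabular}
\end{center}

\emph{Sizes.} For $d\le5$ we have $\ell_*\ll S$, so $T\asymp KS\asymp\tau$. For $d=6$, $T_i=K(T_{i-1}+4S)$ with $S\ll T_{i-1}$. In this recursion, and in all roundings, the relative error is $O(\tau_i^{-c})$, which is summable over $i$. This gives the claims about $T$ and $N$. The claims about length and width follow from $Y\asymp\tau^y$ and, for $d=5$, from $R\asymp T/P\asymp P^{1/4}Y$. By \eqref{eq:geom}, $H\ll b_*\ll W\ll\min\{S,T_*\}$, as required.

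Without folding, the depth outside the rooms is exactly $T+2z$, by induction. With folding, each room changes it by a further deterministic amount $O(T_*)$, and $KT_*\ll T$. So the depth stays in $[T/2,4T]$. Before folding, $|g-z|\le4T+O(T_*)$, and the shear adds at most $T$. Together with Lemma~\ref{lem:room}, this proves the lemma for $d\ne5$.

\emph{The shear.} Tubes and rooms meet column $m$ only for $(m-1)R\le\zeta\le(m+1)R$, apart from the initial tube in column $0$ and the final tube in column $P-1$. They meet the face between columns $m$ and $m+1$ only in the middle leg of that crossing. They stay far from all other faces.

It follows that on the slab $-2R\le z\le-2R+H$, and before it, \eqref{eq:fold} sees only the initial tube, where the shear vanishes. For $z\ge2R$ it sees only the final tube, where the shear equals $G$. This gives (M2) and (M3). Away from tubes and rooms, $F=\zeta$. There $\partial_zg\ge1$, and the second derivatives are $O(T/H^2)$. Near tubes and rooms the shear is a translation, except in the middle legs.

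In a middle leg, $g=F(z+\sigma(x),x)$, where $F$ is a tube and
\[
|\mathsf c'|\le CH/R,\qquad|\mathsf c''|\le CH/R^2,\qquad\|\nabla\sigma\|\le CR/H,\qquad\|\nabla^2\sigma\|\le CR/H^2.
\]
Since $H\le R\le T$, we get $|F_\zeta|\le CT/R$, $\|\nabla_xF_\zeta\|\le CH/R$ and $|F_{\zeta\zeta}|\le CT/R^2$. The chain rule then bounds the second derivatives of $g$ by $C$.

Suppose that $\nabla g=(F_\zeta,\nabla_xF+F_\zeta\nabla\sigma)$ had norm less than $\delta$. Then $\|\nabla_xF\|\le C\delta R/H\le C\delta H$, so $\Phi_H$ would be within $C\delta$ of $0$ or $1$ by Lemma~\ref{lem:dich}. But then $F_\zeta=1-2\Phi_H-\langle\mathsf c',\nabla_xF\rangle=\pm1+O(\delta)$, a contradiction. \qed

\medskip
We also record the volume of what can be seen. By induction, a module has a visible set of volume at most $C\tau^{\bar U}$, and a room has gradient $e_z$ outside a set of volume
\begin{equation}\label{eq:V}
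V\le CH(\ell_*b_*^{n-1}+W^n)+C\tau^{\gamma\bar U}\le C\tau^{\bar V}.
\end{equation}
The first term covers the walls, the cap in step 6, the tubes in the room, and the ramp in (M3). The second covers the child. It is of lower order by \eqref{eq:geom}, so constants do not accumulate. A module has $K$ such sets and tubes of volume $O(TH^n)$. Folding adds cliffs and slabs of volume $O(THY^3)$. It does not enlarge the other pieces, because the map in \eqref{eq:fold} has Jacobian at least one. The total is $O(\tau^{\bar U})$.

Apart from the stated length and width, everything here applies equally to the flat variant.

\subsection{Proof of Theorem~\ref{thm:346}}\label{app:346}

Order the independent random variables of a module as they are met along the chain. Within a stage, the order is: the step of the walk, $u_j$, the variables of the child, and $\xi$. Each leaf $\lambda$ marks a position in this list. Let $g^\lambda$ be obtained from $g$ by resampling all variables after that position.

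We define a \emph{tail} $B_\lambda(g)$ recursively. For a leaf it is empty. If $\lambda$ belongs to room $j$, the tail is the union of:
\begin{itemize}
\item the tail of the child of room $j$;
\item the support of that child's tube in steps 4 and 5;
\item the support of $\Phi_H(x-o_j)$ in steps 6 and 7, and the supports of all later tubes;
\item the sets in \eqref{eq:V} for all later rooms.
\end{itemize}
For a folded module, take the preimage under the shear, which is deterministic. By \eqref{eq:room} and induction,
\begin{equation}\label{eq:agree}
\nabla g=\nabla g^\lambda\quad\text{outside }B_\lambda(g)\cup B_\lambda(g^\lambda).
\end{equation}
This is where the absence of function values matters: $g$ and $g^\lambda$ themselves differ throughout the later rooms.

\begin{lemma}\label{lem:hide}
For every realization $g$ of a module, flat or not, and all points $p$ and $x$,
\[
\sum_\lambda\Pr\{p\in B_\lambda(g^\lambda)\mid g\}\le2,\qquad
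\sum_\lambda\Pr\{|e(g^\lambda)-x|\le H\mid g\}\le1.
\]
\end{lemma}
\begin{proof}
Both bounds hold for a leaf. For the inductive step, note that a child has $N_*\le C\tau^{\alpha\gamma}$ leaves. We work in unfolded coordinates. The intervals of the stages are deterministic.

Suppose that $p$ lies in stage $j$. Leaves of later stages contribute nothing.

Consider the leaves of stage $j$. They all keep room $j$ in place. If $p$ is in step 3, they contribute at most $2$ by induction. If it is in step 4 or 5, condition on the resampled $\xi$ and use the second bound for the child, to get at most $1$. If $p$ comes later in the stage, the resampled $\xi$ gives at most $CN_*(H/W)^n\le1$.

Next consider a leaf of stage $j-i$, with $i\ge1$. Everything in stage $j$ is within $CS$ of $x_{j-1}$ in the $x$ coordinates. (At the start of a column, read $x'$ for $x_{j-1}$.) By \eqref{eq:walk}, $p$ is this close with probability at most $C/i$. Condition on $x_{j-1}$.
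\begin{itemize}
\item The centre of a connecting tube is a convex combination of $o_{j-1}$ and $x_j$, or is $o_j$. One of the offsets $\xi$, or the step of the walk, enters it with weight at least $1/2$. So it is within $H$ of $p$ with probability at most $C(H/W)^n$.
\item The room is translated by $(u_j,x_j)$, which has density at most $C/S^d$ and is independent of the contents of the room. So $p$ lies in its set \eqref{eq:V} with probability at most $CV/S^d$.
\end{itemize}
The leaves of earlier stages therefore contribute at most
\begin{equation}\label{eq:extra}
CN_*\log K\,\bigl((H/W)^n+V/S^d\bigr)\le C\tau^{-c},
\end{equation}
by \eqref{eq:prob}.

The same estimate covers the first half of the first leg of a crossing, the final tube, and the endpoint. In particular it proves the second bound. In the rest of a crossing, three coordinates of the centre have joint density $O(Y^{-3})$. There the sum is at most $CN(H/Y)^3\le1$, again by \eqref{eq:prob}.

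Finally, the constant in the first bound grows by at most \eqref{eq:extra} from one level to the next. So it never exceeds $1+\sum_iC\tau_i^{-c}\le2$.
\end{proof}

\paragraph{Extension to $\R^d$.}
Let $d\in\{3,4,6\}$, and let $g$ be a module of level $i$. It has length $T$, and $g=z$ for $\|x\|\ge T/5$. Put
\[
\pi(t)=\int_{-\infty}^t\chi,\qquad h(z,x)=z+2\pi\Bigl(\sqrt{1+\|x\|^2}-z-T/4\Bigr),
\]
and define
\[
F=\begin{cases}
(1-\Phi_H(x))\,h+\Phi_H(x)\,(-T-z),&z\le0,\\
g+h-z,&0\le z\le T,\\
h-\bigl(1-\chi(\frac{z-T}{H})\bigr)A(z)\,\Phi_H(x-e),&z\ge T.
\end{cases}
\]
Since $h\ge|z|-T$, we have $F(0)-\inf F\le CT$. For $z\le0$, the difference $h+T+z$ is $\asymp T$ on the support of $\Phi_H$. Hence $\nabla F$ is $C$-Lipschitz.

We claim that every $\delta$-stationary point lies in the \emph{terminal set} $\{T\le z\le T+H,\ |x-e|\le H\}$. For $z\ge0$, $h$ differs from $z$ only where $g=z$. There $\partial_zF=1-2\pi'$ and $\|\nabla_xF\|\ge\pi'$.

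For $z\le0$, the two terms of $\partial_kF=(1-\Phi_H)\partial_kh-(h+T+z)\partial_k\Phi_H$ have the same sign. If $\|\nabla_xF\|\le\delta$, Lemma~\ref{lem:dich} leaves two cases. Either $\Phi_H\ge1-C\delta$ and $\partial_zF=-1+O(\delta)$, or $\Phi_H\le C\delta$, which forces $\pi'\le C\delta$ and $\partial_zF=1+O(\delta)$. This proves the claim.

Add the terminal set to every tail. Then \eqref{eq:agree} holds for $F$, and Lemma~\ref{lem:hide} still bounds the first sum by $2$.

\paragraph{The breakpoint argument.}
By averaging over the seed, it suffices to consider a deterministic algorithm. Count its output as a query, and let $q$ be the total number of queries. Choose $\lambda$ uniformly. Write $X=g$ and $X'=g^\lambda$, with tails $B$ and $B'$. Given $\lambda$, the pair $(X,X')$ is exchangeable.

Given $X$, the queries of the run on $X$ are fixed. By Lemma~\ref{lem:hide}, this run hits $B'$ with probability at most $2q/N$. By symmetry, the same bound holds for the run on $X'$ hitting $B$. The two runs coincide up to and including their first query in $B\cup B'$. A successful run on $X$ hits $B$, so one of the two preceding events must occur. Hence the success probability is at most $4q/N$.

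Every large number is of the form $\tau_i$ for some $i$ and some $\tau_0$ in a fixed interval $[\tau_\circ,\tau_\circ^{1/\gamma}]$. We may therefore take $T\asymp\eps^{-2}$ and $N\ge cT^\alpha$. Lemma~\ref{lem:scale} gives the lower bound $\Omega(\eps^{-2\alpha})$. For $d>6$, add coordinates on which $F$ does not depend. The matching upper bound is GD. \qed

\subsection{Proof of Theorem~\ref{thm:5}}\label{app:5}

\paragraph{Validity of the instance.}
There are polynomially many noise coefficients, so $\max|Z_{j,p}|\le\mu$ with probability $1-o(1)$. On this event, summing over scales gives
\[
|\mathcal N_Z|\le CT,\qquad\|\nabla\mathcal N_Z\|\le C\rho_0\ll w,\qquad\|\nabla^2\mathcal N_Z\|\le C.
\]
Also $M\ge0$ and $\|\nabla^2M\|\le C$. For large $C_1$ the depth of $f$ stays in $[T/2,4T]$. As in Lemma~\ref{lem:room}, $\nabla f$ is $C$-Lipschitz.

On $\Sigma$, some $|\partial_kM|$ equals $w$, while $\|\nabla f\|\le CH\ll w$. So $\Sigma$ contains no $\delta$-stationary point. Outside $\Sigma$ the noise vanishes, and there are three cases.
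\begin{itemize}
\item Where $f=z$, we have $\partial_z(f+M)\ge1$.
\item On the connecting tubes, $M=0$.
\item In room $j$, the remaining points have their first three coordinates within $15w$ of those of $x_j$. There $f$ agrees with an ordinary room, so Lemma~\ref{lem:room} applies. The only nonzero derivatives of $M$ are $\partial_kM$, for $k\le3$, at distance more than $10w$ from $x_j$ in coordinate $k$. At such points $\partial_kf\cdot\partial_kM\ge0$. So adding $M$ does not decrease the norm of the gradient.
\end{itemize}
Extend $f$ to a function $F$ on $\R^5$ as in Appendix~\ref{app:346}. Both $M$ and $\mathcal N_Z$ vanish where $h\ne z$. On the event above, $F+M+\mathcal N_Z$ therefore satisfies the hypotheses of Lemma~\ref{lem:scale}, and its $\delta$-stationary points lie in the terminal set.

\paragraph{Zones and tails.}
For room $j$, consider the points whose $z$ coordinate lies between the end of the ramp to $\varsigma$ and the start of step 6, whose first three $x$ coordinates are within $40w$ of those of $x_j$, and whose fourth coordinate lies in the floor. Removing the slab of the ramp in (M3) leaves two \emph{zones}. The \emph{rim} of a zone is its boundary, excluding the faces at distance $40w$.

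A zone has volume $O(w^3w'^2)$. For $t\le w$, the $t$-neighbourhood of its rim has volume $O(tw^3w')$. Outside a set of volume
\[
V\le CHw^3w'+CD^{\bar U},
\]
the gradient of the room is $e_z-a_{\mathcal Z}\nabla\varsigma$ in each zone $\mathcal Z$, and $e_z$ elsewhere. Here $a_{\mathcal Z}\in\{a,a-G_*\}$, so $|a_{\mathcal Z}|\le CT$.

Let $X$ denote the chain, without the noise. Define $X'$ and the tails $B,B'$ as before, using these sets of volume $V$ and including the terminal sets. Zones of rooms later than $\lambda$ are \emph{tail zones}. Outside $B\cup B'$,
\begin{equation}\label{eq:diff}
\nabla F_{X'}-\nabla F_X=\Bigl(\sum_{\text{tail zones of }X}a_{\mathcal Z}\mathbf 1_{\mathcal Z}-\sum_{\text{tail zones of }X'}a_{\mathcal Z}\mathbf 1_{\mathcal Z}\Bigr)\nabla\varsigma.
\end{equation}
Since $N_*\le CD^\alpha$, the relevant exponents of $D$ are
\begin{equation}\label{eq:top}
\begin{aligned}
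N_*H^4/(w^3w'):&\quad \alpha+2.4-3y-y'<-0.1,\\
N_*V/S^5:&\quad \alpha+\max\{0.6+3y+y',\bar U\}-5<-0.003,\\
N_*(\rho_0/w)\,w^3w'^2/S^5:&\quad \alpha+\tfrac{2.4-y}{3}+2y+2y'-5<-0.007.
\end{aligned}
\end{equation}
The proof of Lemma~\ref{lem:hide} applies with $H^4/(w^3w')$ in place of $(H/W)^n$. Indeed, the centre of each connecting tube contains an independent uniform element of $\Xi$ with weight at least $1/2$, and each room is translated by a vector of density $O(S^{-5})$. By the first two lines of \eqref{eq:top},
\begin{equation}\label{eq:tail}
\Pr\{p\in B'\mid X\}\le3/N\qquad\text{for every }p,
\end{equation}
where $N=KN_*$. The same translation argument has a further consequence. Attach to each room a set of volume at most $\mathsf v$, lying within $w$ of its zones. Then a fixed point lies in the set attached to some room of $X'$ later than $\lambda$ with conditional probability at most
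\begin{equation}\label{eq:attach}
CN_*\log K\cdot\mathsf v/(NS^5).
\end{equation}

\paragraph{Absorbing a wall in the noise.}
Given a finite set $\mathcal Q$ of queries, its \emph{marks of level $0$} are the points of $\rho_0\Z^5$ nearest to the queries, with ties broken by a fixed rule. A point of $\rho_{j+1}\Z^5$ is a \emph{mark of level $j+1$} if at least $\mu/100$ marks of level $j$ lie within $10\rho_{j+1}$ of it.

Marks increase with $\mathcal Q$. There are at most $(C/\mu)^j|\mathcal Q|$ marks of level $j$, and each is within $20\rho_j$ of a query. Note that $\mu$ and $C^J$ are $T^{o(1)}$.

A \emph{spline of level $j$} is a linear combination of the functions $\mathsf B((\,\cdot\,-p)/\rho_j)$, $p\in\rho_j\Z^5$. These functions sum to one. A spline of level $j$ is also one of level $j-1$. Each new coefficient is a convex combination of old ones within distance $2\rho_j$, and the largest difference quotient in each coordinate direction does not increase \citep{deb}. The function $\varsigma$ is a spline of level $J$ with $C/w$-Lipschitz coefficients.

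\begin{lemma}\label{lem:flat}
If $\mathcal Q$ has no marks of level $J$, there are splines $\vartheta_j$ of levels $j<J$ such that $\varsigma+\sum_j\vartheta_j$ has zero gradient on $\mathcal Q$. The coefficients of $\vartheta_j$ are at most $C^J\rho_{j+1}/w$ in absolute value. They vanish except within $2\rho_{j+1}$ of a mark of level $j$, and within $w/100$ of the support of $\nabla\varsigma$.
\end{lemma}
\begin{proof}
We descend through the levels, maintaining a spline of level $j$ whose coefficients are constant within $20\rho_j$ of each mark of level $j$. At level $J$ there is nothing to arrange.

Refine the current spline to level $j-1$. Let $u$ be its coefficients, and let $L$ be their Lipschitz constant. Call a mark of level $j-1$ \emph{sparse} if fewer than $\mu/100$ marks of that level lie within $8\rho_j$ of it. If a mark is not sparse, the nearest point of $\rho_j\Z^5$ is a mark. Then $u$ is constant within $17\rho_j$ of it.

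Join the points of $\rho_{j-1}\Z^5$ at distance $\rho_{j-1}$. Give an edge length zero if both ends are within $20\rho_{j-1}$ of the same sparse mark, and length $\rho_{j-1}$ otherwise. Let $\mathsf d$ be the resulting shortest-path distance.

Stop a path when it first reaches distance $\rho_j$ from its start. It has met the cubes of fewer than $\mu/100$ sparse marks, because these marks are within $3\rho_j$ of each other. Each cube has diameter $40\rho_{j-1}$, so the path has length at least $0.6\rho_j$. Consequently, $\mathsf d(p,p')\ge0.3|p-p'|$ whenever $|p-p'|\ge\rho_j$.

Following \citet{mcs}, put
\[
\widetilde u(p)=\min_{p'}\{u(p')+4L\,\mathsf d(p,p')\}.
\]
By the preceding bound, only points $p'$ within $\rho_j$ of $p$ matter. Hence $|\widetilde u-u|\le L\rho_j$. Moreover, $\widetilde u(p)=u(p)$ if $u$ is constant within $\rho_j$ of $p$, or if no mark is within $2\rho_j$ of $p$. The function $\widetilde u$ is $4L$-Lipschitz. It is constant on the cube of each sparse mark, and equals the constant $u$ near every other mark.

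Let $\vartheta_{j-1}$ have coefficients $\widetilde u-u$. The Lipschitz constant grows by a factor of at most $20$ per level. The region where the coefficients are not locally constant grows by at most $5\rho_j$. The stated bounds follow.
\end{proof}

Define the \emph{exposure} of $X$ to $\mathcal Q$ by
\begin{align*}
E(\mathcal Q;X)=|\mathcal Q\cap B|&+\sum_{j<J}\#\{\text{marks of level $j$ within $5\rho_{j+1}$ of the rim of a tail zone}\}\\
&+\Gamma\sum_{j\le J}\frac{\rho_j}{w}\,\#\{\text{marks of level $j$ within $w$ of a tail zone}\},
\end{align*}
where $\Gamma=T^{o(1)}$, with $\Gamma\ge10^4$, is chosen below. It is nondecreasing in $\mathcal Q$.

Suppose that $E(\mathcal Q;X)<1$. For each tail zone $\mathcal Z$, the set $\mathcal Q\cap\mathcal Z$ has no marks of level $J$, so Lemma~\ref{lem:flat} applies to it. None of its marks is near the rim. Therefore every B-spline used is supported in $\mathcal Z\cap\Sigma$, and is one of the terms of the noise.

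Multiply these corrections by $-a_{\mathcal Z}$ and add them over all tail zones. This gives a vector $h_X$ such that $\nabla\mathcal N_{h_X}=\sum_{\mathcal Z}a_{\mathcal Z}\mathbf 1_{\mathcal Z}\nabla\varsigma$ on $\mathcal Q$. Since $\rho_0^3\ge T^2/(\mu^3w)$, a mark of level $j$ contributes at most
\[
C\mu^5\,\frac{(C^JT\rho_{j+1}/w)^2}{\rho_0^3\rho_j/\mu^2}\le T^{o(1)}\,\frac{\rho_j}{w}
\]
to $\|h_X\|^2$. We can thus choose $\Gamma$ so that $\|h_X\|\le1/20$.

By \eqref{eq:diff}, if both $E(\mathcal Q;X)$ and $E(\mathcal Q;X')$ are less than $1$, then on $\mathcal Q$ the two instances differ by a shift of $Z$ of norm at most $1/10$.

\paragraph{The breakpoint argument.}
Fix a deterministic algorithm with $q$ queries, including its output. Let $\mathcal Q_X$ and $\mathcal Q_{X'}$ be its query sets on the two noisy instances. Given $X$ and $Z$, the set $\mathcal Q_X$ and its marks are fixed. Use \eqref{eq:tail}, \eqref{eq:attach}, and the bound on the number of marks. With $w\le w'$ and the last line of \eqref{eq:top}, they give
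\[
\mathbb E\,E(\mathcal Q_X;X')\le\frac qN\Bigl(3+T^{o(1)}\,\frac{N_*}{S^5}\bigl(\rho_0w^3w'+\tfrac{\rho_0}{w}\,w^3w'^2\bigr)\Bigr)\le\frac{4q}{N}.
\]
By exchangeability, the same bound holds for $\mathbb E\,E(\mathcal Q_{X'};X)$.

Now condition on $(X,X',\lambda)$. Stop the algorithm just before any query which would bring either exposure to at least $1$. Lemma~\ref{lem:gauss} applies to the stopped algorithm with $\eta=1/10$. Let $\mathcal A$ be the event that it is stopped because of the exposure of $X$.

If the run on $X$ hits the terminal set, then $E(\mathcal Q_X;X)\ge1$. So either $\mathcal A$ occurs in this run, or $E(\mathcal Q_X;X')\ge1$. In the run on $X'$, the event $\mathcal A$ implies $E(\mathcal Q_{X'};X)\ge1$. By Markov's inequality, the terminal set is hit with probability at most $8q/N+1/20$.

The instance is valid with probability $1-o(1)$. So an algorithm with success probability $1/2$ needs $q\ge cN$. As in Appendix~\ref{app:346}, we may take $T\asymp\eps^{-2}$ with $\tau_0$ bounded. Then
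\[
N\ge cD^{\alpha+0.2}\asymp T^{1.139/1.2}.
\]
Since $2\cdot1.139/1.2>1.898$, Lemma~\ref{lem:scale} completes the proof. \qed

\end{document}
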